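# ON THE NUMBER OF INFORMATION CRITERIA NEEDED TO ESTIMATE THE BAYES RISK

Claude

*Autonomous unpublished manuscript*

We consider Bayes identification of one of $n$ states when every wrong decision costs between two fixed constants $0<L^-<L^+$. By a theorem of Morales and Vajda, the Bayes error confines the Bayes risk to an interval of length at most $\Delta=L^+-L^-$. We determine how far the worst-case length can be reduced by using many information criteria at once. A criterion is the mean of an arbitrary bounded measurable function of the posterior distribution, selected before the experiment and the loss function are known.

For $n\to\infty$, any $n^{o(\ln n)}$ criteria leave a length of at least $(1-o(1))\Delta$. If $\eta\to0$ and $\ln(1/\eta)=o(\ln n)$, then the least number of criteria achieving the length $(1-\eta)\Delta$ is $n^{(1+o(1))\ln n/\ln(1/\eta)}$. For each fixed $0<\varepsilon\le1/2$ and all large $n$, the least number achieving $\varepsilon\Delta$ lies between $n^{c\ln n/\varepsilon^2}$ and $n^{\ln n/\varepsilon^2}$, where $c>0$ is an absolute constant.

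*Keywords:* generalized entropies, Bayes error, Bayes risk, loss dispersion, posterior moments, approximate rank

*Classification:* 62C10, 62B10, 41A46

## 1. INTRODUCTION

Morales and Vajda [11] investigated what can be learned about Bayes decisions in an experiment $\mathcal E$ from a residual information

$$H(\mathcal E)=\int_{\mathcal X}H(\pi_x)\,\mathrm dP(x).\tag{1}$$

Here $P$ is the marginal distribution of the observation and $\pi_x$ is the posterior distribution on a set of $n$ states. For the zero-one loss this question goes back to the work of Fano, Kovalevsky and Vajda [16]. Later contributions include Feder and Merhav [8], Vajda and Zvárová [17] and Sason and Verdú [13].

For general losses, Theorem 3.1 of [11] connects the Bayes risk $R_B$ with the Bayes error $e_B$. If each wrong decision costs between $L^-$ and $L^+$, it gives

$$L^-e_B(\mathcal E)\le R_B(\mathcal E,L)\le L^+e_B(\mathcal E).\tag{2}$$

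All risk estimates in Section 6 of [11] pass through (2). Their merit is that one criterion, evaluated once, serves every loss function. The price is an inaccuracy of up to $\Delta=L^+-L^-$, which remains even when the criterion specifies $e_B$ exactly. It is natural to try to reduce it by evaluating several criteria, not necessarily symmetric in the states.

Several criteria have been studied for two states. Reid and Williamson [12] bound an $f$-divergence by means of finitely many generalized variational divergences. Gopalan et al. [9] prove that, up to logarithmic factors, $\varepsilon^{-2/3}$ mean values are necessary and sufficient to determine within $\varepsilon$ the means of all convex Lipschitz functions on an interval. For many states, a sampling argument gives a sufficient number $n^{O(\ln n/\varepsilon^2)}$. This argument is familiar from Althöfer [2], and Cheng et al. [7] applied it to posterior distributions. We know of no earlier matching lower bound for arbitrary criteria.

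Let $M_n(\varepsilon)$ be the least number of criteria (1), selected in advance, which specify the Bayes risk within an interval of length $\varepsilon\Delta$ for all experiments and all losses as above. For fixed $L^\pm$ and $n\to\infty$ we prove

$$\ln M_n(1-\eta)\sim\frac{\ln^2n}{\ln(1/\eta)}\qquad\text{if }\eta\to0\text{ and }\ln(1/\eta)=o(\ln n).\tag{3}$$

For every fixed $0<\varepsilon<1$ we show that $\ln M_n(\varepsilon)$ is asymptotically of the order

$$\frac{\ln^2n}{-\ln(1-\varepsilon^2)},\tag{4}$$

with constants independent of $\varepsilon$. In particular, no polynomial number of criteria shortens the interval (2) by one percent in the worst case when $n$ is large.

The proofs use ideas from computational complexity. The passage from moments to arbitrary criteria adapts the pattern matrix method of Sherstov [14]. For small $\varepsilon$ we need boundedly indistinguishable distributions in the sense of Bogdanov et al. [3]. We construct them by repeated composition and compression, following the strategy of Bun and Thaler [6], Bun, Kothari and Thaler [5] and Sherstov [15]. The last paper gives DNF formulas of constant width in $k$ variables with approximate degree of order at least $k^{1-\delta}$. The exact order (4) calls for degree proportional to $k$ and for terms which tolerate errors, so we give a separate construction.

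Sections 2–4 contain the model, the upper bounds and a general method for lower bounds. The results (3) and (4) are proved in Sections 5 and 6.

## 2. LOSS MODEL AND SYSTEMS OF CRITERIA

The constants $0<L^-<L^+$ are fixed throughout, and

$$\Delta=L^+-L^-,\qquad\rho=L^+/\Delta>1.$$

This is the normalization of the loss dispersion $\Delta$ used in the proof of Theorem 3.1 of [11]. We write $[k]=\{1,\dots,k\}$ and $\langle u,p\rangle=\sum_su(s)p(s)$.

Let $|\Theta|=n\ge2$. Denote by $\mathcal L_n$ the class of loss functions on $\Theta\times\Theta$ with $L(\theta,\theta)=0$ and $L^-\le L(\theta,a)\le L^+$ for $\theta\ne a$. The Bayes risk $R_B(\mathcal E,L)$ and the Bayes error $e_B(\mathcal E)$ are the averages (1) of

$$L_B(\pi)=\min_{a\in\Theta}\sum_\theta L(\theta,a)\pi(\theta)\qquad\text{and}\qquad e_B(\pi)=1-\max_\theta\pi(\theta).$$

Every finitely supported law of $\pi_x$ arises from an experiment whose prior is the mean of this law. We admit priors with zero entries. Excluding them would not change (5) below, since both experiments can be given the uniform posterior with the same arbitrarily small probability.

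A *criterion* is a bounded measurable function $H$ of distributions on $\Theta$. The *maximal inaccuracy* of a system of criteria $\mathbf H=(H_1,\dots,H_m)$ is

$$MI_n(\mathbf H)=\sup\{R_B(\mathcal E,L)-R_B(\mathcal E',L):\ L\in\mathcal L_n,\ \mathbf H(\mathcal E)=\mathbf H(\mathcal E')\}.\tag{5}$$

This is the worst-case length of the tightest interval estimate of the risk based on $\mathbf H(\mathcal E)$ and $L$. The estimate may use $L$ in any way. The criteria may not, since otherwise the single criterion $L_B$ would suffice. We put

$$MI_n(m)=\inf_{H_1,\dots,H_m}MI_n(\mathbf H),\qquad M_n(\varepsilon)=\min\{m:\ MI_n(\mathbf H)\le\varepsilon\Delta\text{ for some }H_1,\dots,H_m\}.$$

By (2), $MI_n(m)\le\Delta$ for all $m\ge1$. The *span* of $\mathbf H$ means the linear span of $1,H_1,\dots,H_m$. The next lemma is the usual duality of uniform approximation.

**Lemma 2.1.**

(i) If for each $L\in\mathcal L_n$ the span of $\mathbf H$ contains $g$ such that $L_B-g$ takes values in an interval of length $\gamma$, then $MI_n(\mathbf H)\le\gamma$.

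(ii) For each $L\in\mathcal L_n$ and each finite set of distributions, the span of $\mathbf H$ contains $g$ such that $|L_B-g|\le MI_n(\mathbf H)/2$ on this set.

*Proof.* Assertion (i) holds because $\mathbf H(\mathcal E)$ determines $g(\mathcal E)$.

In (ii), let $\gamma$ be the uniform distance of $L_B$ from the span on the given set, and assume $\gamma>0$. By the Hahn–Banach theorem there is a function $\psi$ on this set, orthogonal to the span, with $\sum|\psi|=1$ and $\sum\psi L_B=\gamma$. Since $\sum\psi=0$, the functions $2\psi^+$ and $2\psi^-$ are laws of posteriors. The corresponding experiments have equal criteria and their risks differ by $2\gamma$. □

We use two standard maximal inequalities. If each of $Y_1,\dots,Y_K$ is an average of $J$ independent variables with values in $[0,1]$, then

$$\mathsf E\max_a(Y_a-\mathsf EY_a)\le\sqrt{\frac{\ln K}{2J}},\tag{6}$$

$$\mathsf E\max_aY_a\le2\max_a\mathsf EY_a+\frac{\ln K}{J}.\tag{7}$$

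For (6) see Sections 2.5 and 2.6 of [4]. Inequality (7) follows from $J\,\mathsf E\max_aY_a\le\ln\sum_a\mathsf Ee^{JY_a}$ and $\mathsf Ee^{JY_a}\le\exp\{(e-1)J\,\mathsf EY_a\}$.

**Remark 2.1.** The prior probabilities are the averages of the criteria $\pi\mapsto\pi(\theta)$. Hence allowing the estimate to use the prior changes $M_n(\varepsilon)$ by at most $n-1$, which does not affect (3) or (4).

## 3. MOMENT CRITERIA

The $n^D$ products $\pi(\theta_1)\cdots\pi(\theta_D)$ are the *moment criteria* of order $D\ge1$. They sum to 1, so one of them is redundant. We replace it by $e_B$ and denote the resulting system of $n^D$ criteria by $\mathbf M_D$. Its span contains $e_B$ and the expectation of every statistic of $D$ independent draws from $\pi$.

**Theorem 3.1.**

(i) For every $D$,
$$MI_n(\mathbf M_D)\le\Delta\sqrt{\frac{\ln n}{2D}}+\frac{L^-}{\sqrt D}.$$

(ii) If $0<\eta<1/(35\rho)$ and $D\ge\ln(4n)/\ln\frac1{35\rho\eta}$, then $MI_n(\mathbf M_D)\le(1-\eta)\Delta$.

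*Proof.* Fix $L\in\mathcal L_n$. Put $u_a(a)=1$ and $u_a(\theta)=(L^+-L(\theta,a))/\Delta$ for $\theta\ne a$. Then $0\le u_a\le1$ and

$$L^+-L_B(\pi)=\max_a\{\Delta\langle u_a,\pi\rangle+L^-\pi(a)\}.\tag{8}$$

(I) Let $\hat\pi$ be the empirical distribution of $D$ draws from $\pi$. The concavity of $L_B$, relations (8) and (6), and the bound $\mathsf E\|\hat\pi-\pi\|_2\le D^{-1/2}$ give

$$0\le L_B(\pi)-\mathsf EL_B(\hat\pi)\le\Delta\sqrt{\frac{\ln n}{2D}}+\frac{L^-}{\sqrt D}.$$

Now (i) follows from Lemma 2.1.

(II) Put $\pi_{\max}=\max_\theta\pi(\theta)$ and

$$U(\pi)=\max_a\langle u_a,\pi\rangle,\qquad f(\pi)=\frac{L^+-L_B(\pi)-L^-\pi_{\max}}{\Delta}.$$

By (8), $\pi_{\max}\le f\le U\le1$ and $f\ge U-(\rho-1)\pi_{\max}$. Consequently $f\le U\le\rho f$.

Let $Q(\pi)$ be the probability that, for some $a$, at most $16\eta D$ of the $D$ draws satisfy $u_a<1/2$. If $f\ge1-2\eta$, then some $a$ has $\pi(u_a<1/2)\le4\eta$, and the Markov inequality gives $Q\ge3/4$. If $f\le2\eta$, then every $a$ has $\pi(u_a\ge1/2)\le4\rho\eta$, so that

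$$Q\le n2^D(4\rho\eta)^{(1-16\eta)D}\le n(35\rho\eta)^D\le\tfrac14.$$

Here we used $(4\rho\eta)^{-16\eta}\le(4\eta)^{-16\eta}\le e^{4/e}<35/8$. Therefore for all $\pi$

$$-\eta/2\le f-2\eta Q\le1-3\eta/2.$$

Since $Q$ and $\pi_{\max}$ belong to the span, Lemma 2.1 gives (ii). □

**Remark 3.1.** Add a large multiple of the quadratic entropy $1-\sum_\theta\pi^2(\theta)$ to each moment criterion, and include this entropy in the system. All criteria become concave and the span does not decrease. Thus the upper bounds hold for concave criteria at the cost of one more criterion.

## 4. RELATIONS OF GENERAL CRITERIA TO MOMENTS

Random distributions $p^0,p^1$ on a finite set $S$ are said to *agree to order $D$* if $\mathsf E(p^0)^{\otimes D}=\mathsf E(p^1)^{\otimes D}$. Moment criteria of order $D$ cannot separate such a pair. The next theorem turns the pair into an obstacle for every system that is not too large.

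**Theorem 4.1.** Let $p^0,p^1$ agree to order $D$ on $S$. Let $u_1,\dots,u_K:S\to[0,1]$ and $U(p)=\max_a\langle u_a,p\rangle$. Let $J,N$ be positive integers with $K+JN|S|\le n$, and let $\hat p^{\,b}$ be the empirical distribution of $J$ conditionally independent draws from $p^b$. Then for every $m$

$$MI_n(m)\ge\Delta\left[\mathsf EU(\hat p^{\,1})-\mathsf EU(\hat p^{\,0})\right]-\frac{L^+}J-2L^+\sqrt{\frac{m+1}{N^{D+1}}}.\tag{9}$$

*Proof.* (I) Identify $S$ with a cyclic group. Let $\Theta$ contain the triples $(j,i,s)\in[J]\times[N]\times S$ and $K$ further states $\theta_1,\dots,\theta_K$.

For $x=(i_j,s_j)_{j\le J}\in([N]\times S)^J$, let $\pi_x$ be uniform on the $J$ states $(j,i_j,s_j)$. For a table $y:[J]\times[N]\to S$, define $L^y\in\mathcal L_n$ by

$$L^y\big((j,i,s),\theta_a\big)=L^+-\Delta\,u_a\big(s+y(j,i)\big),$$

all remaining off-diagonal entries being $L^+$. Put

$$z(x,y)=\big(s_j+y(j,i_j)\big)_{j\le J}\in S^J,$$

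and let $\hat p_z$ be the empirical distribution of a word $z$. The best of the actions $\theta_a$ has expected loss $L^+-\Delta U(\hat p_{z(x,y)})$, and the best of the other actions has expected loss $L^+-L^+/J$. Hence

$$0\le L^+-L^y_B(\pi_x)-\Delta U(\hat p_{z(x,y)})\le L^+/J.\tag{10}$$

(II) Let $\mu_b$ be the law on $S^J$ of the $J$ draws from $p^b$, and put

$$\Psi(x,y)=|S|^J(\mu_1-\mu_0)(z(x,y)).$$

From now on $x$ and $y$ are independent and uniform. We claim that every function $\phi(x)$ satisfies

$$\mathsf E_y\big|\mathsf E_x\Psi(x,y)\phi(x)\big|^2\le4N^{-(D+1)}\,\mathsf E|\phi|^2.\tag{11}$$

This is a version for the group $S$ of the spectral bound for pattern matrices in [14].

Expand $|S|^J(\mu_1-\mu_0)=\sum_\chi c_\chi\chi$ in the characters $\chi=(\chi_1,\dots,\chi_J)$ of $S^J$. Then $|c_\chi|\le2$. Let $I(\chi)$ be the set of $j$ with $\chi_j$ nontrivial. The laws $\mu_0,\mu_1$ have equal marginals on every set of at most $D$ coordinates, so $c_\chi=0$ for $|I(\chi)|\le D$.

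Write $x=(\mathbf i,\mathbf s)$ and $\phi_\chi(\mathbf i)=\mathsf E_{\mathbf s}\chi(\mathbf s)\phi(\mathbf i,\mathbf s)$. With $I=I(\chi)$,

$$\mathsf E_x\Psi\phi=\sum_\chi\ \sum_{\mathbf i_I\in[N]^I}c_\chi N^{-|I|}\,\mathsf E[\phi_\chi\mid\mathbf i_I]\prod_{j\in I}\chi_j(y(j,i_j)).$$

The products belonging to different pairs $(\chi,\mathbf i_I)$ are orthonormal functions of $y$. By the Jensen inequality, the left side of (11) is therefore at most $\sum_\chi|c_\chi|^2N^{-|I(\chi)|}\mathsf E|\phi_\chi|^2$. The Parseval identity $\sum_\chi\mathsf E|\phi_\chi|^2=\mathsf E|\phi|^2$ now proves (11).

(III) Let $\mathbf H$ consist of $m$ criteria. By Lemma 2.1, for every $y$ its span contains a function whose values $G(x,y)$ at the points $\pi_x$ satisfy

$$\big|G(x,y)-\big(L^+/2-L^y_B(\pi_x)\big)\big|\le MI_n(\mathbf H)/2.$$

All risks lie in $[0,L^+]$, so $MI_n(\mathbf H)\le L^+$ and $|G|\le L^+$.

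For fixed $y$ the word $z(x,y)$ is uniform. Thus $\Psi$ is the difference of two probability densities under which $z$ has the laws $\mu_1$ and $\mu_0$. By (10),

$$\mathsf E\Psi G\ge\Delta\left[\mathsf EU(\hat p^{\,1})-\mathsf EU(\hat p^{\,0})\right]-L^+/J-MI_n(\mathbf H).\tag{12}$$

On the other hand, $G(x,y)=\sum_t\phi_t(x)g_t(y)$ with at most $m+1$ orthonormal functions $\phi_t$, and $\sum_t\mathsf Eg_t^2=\mathsf EG^2\le(L^+)^2$. By (11) and the Cauchy–Schwarz inequality,

$$\mathsf E\Psi G\le2N^{-(D+1)/2}\sum_t(\mathsf Eg_t^2)^{1/2}\le2L^+\sqrt{(m+1)N^{-(D+1)}}.$$

Together with (12) this gives (9). □

## 5. INACCURACIES CLOSE TO THE LOSS DISPERSION

We first apply Theorem 4.1 to a pair for which the bracket in (9) is nearly 1.

**Theorem 5.1.** Let $q\ge2$ and $D\ge1$ be integers with $(30q)^{D+2}\le n$. Put $l=q\lceil\ln n\rceil$ and $N=\lfloor n/(2ql^2)\rfloor$. If $m+1\le N^{D+1}/l^2$, then

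$$MI_n(m)\ge\Delta\left(1-\frac8q\right)-\frac{3L^+}l.\tag{13}$$

*Proof.* (I) Let $S=[l]\times[q]$ and $K=\lfloor n/2\rfloor$. For a word $v\in[q]^l$, let $p_v$ be uniform on its graph $\{(i,v(i)):i\le l\}$. Given words $v_1,\dots,v_K$, let $u_a$ be the indicator of the graph of $v_a$.

Let $\lambda_1$ be the law of $p_{v_a}$ for uniform $a\in[K]$, and let $\lambda_0$ be the law of $p_v$ for uniform $v\in[q]^l$. Consider the symmetric tensor

$$\Gamma=\int p^{\otimes D}\,\mathrm d(\lambda_1-\lambda_0)(p).$$

Its entry at $((i_1,c_1),\dots,(i_D,c_D))$ is $l^{-D}$ times the difference between the relative frequency among the $v_a$ and the probability $\alpha$ of the event $\{v(i_1)=c_1,\dots,v(i_D)=c_D\}$.

If the $v_a$ are independent and uniform, this difference has mean absolute value at most $\sqrt{\alpha/K}$. For fixed $i_1,\dots,i_D$, the $q^D$ probabilities $\alpha$ sum to 1, so their square roots sum to at most $q^{D/2}$. We can therefore fix the words so that

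$$\|\Gamma\|_1\le\sqrt{q^D/K}.$$

(II) We now make the agreement exact. A correction of this kind for limited independence appears in Alon, Goldreich and Mansour [1].

By inclusion–exclusion, the symmetrization of $\delta_{s_1}\otimes\dots\otimes\delta_{s_D}$ equals

$$\frac1{D!}\sum_{\emptyset\ne I\subseteq[D]}(-1)^{D-|I|}|I|^D\,p_I^{\otimes D},$$

where $p_I$ is the empirical distribution of $(s_i)_{i\in I}$. The absolute values of the coefficients sum to at most $(2e)^D$. Hence $\Gamma=\int p^{\otimes D}\mathrm d\nu$ for a finitely supported signed measure $\nu$ of total variation at most

$$(2e)^D\sqrt{q^D/K}\le\sqrt{(30q)^D/K}\le1/q.$$

The entries of $\Gamma$ sum to zero, so $\nu^+$ and $\nu^-$ have the same mass $\gamma\le1/(2q)$. It follows that the random distributions

$$p^1\sim\frac{\lambda_1+\nu^-}{1+\gamma},\qquad p^0\sim\frac{\lambda_0+\nu^+}{1+\gamma}$$

agree to order $D$.

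(III) Take $J=l$. Every sample from $p_{v_a}$ has $U(\hat p)=1$, so $\mathsf EU(\hat p^{\,1})\ge1-\gamma$.

Inequality (7), applied to the letters of a uniform word, gives $\int U\,\mathrm d\lambda_0\le2/q+(\ln K)/l\le3/q$. Applied again to the sample, it gives

$$\mathsf EU(\hat p^{\,0})\le\gamma+2\cdot\frac3q+\frac1q.$$

The bracket in (9) is thus at least $1-8/q$. Since $K+JN|S|\le n$, Theorem 4.1 yields (13). □

**Theorem 5.2.** Let $n\to\infty$.

(i) If $\eta=\eta_n\to0$ and $\ln(1/\eta)=o(\ln n)$, then
$$\ln M_n(1-\eta)=(1+o(1))\frac{\ln^2n}{\ln(1/\eta)}.$$

(ii) For fixed $0<\beta<1/5$ and all large $n$,
$$n^{1/\beta-5}\le M_n(1-n^{-\beta})\le n^{1/\beta+1}.$$

(iii) For fixed $0<\eta<1$,
$$\liminf\frac{\ln M_n(1-\eta)}{\ln^2n}\ge\frac1{\ln(270/\eta)}.$$
If $\eta<1/(35\rho)$, the corresponding upper limit is at most $1/\ln\frac1{35\rho\eta}$.

*Proof.* All upper bounds follow from Theorem 3.1(ii) with the least admissible $D$.

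For the lower bounds take $D=\lfloor\ln n/\ln(30q)\rfloor-2$ in Theorem 5.1. Whenever the right side of (13) exceeds $(1-\eta)\Delta$, we get

$$\ln\big(M_n(1-\eta)+1\big)\ge\left(\frac{\ln n}{\ln(30q)}-2\right)\ln N-2\ln l.\tag{14}$$

In (i) and (ii) choose $q=\lfloor11\rho/\eta\rfloor+1$. Then $8\Delta/q+3L^+/l\le11L^+/q<\eta\Delta$, and $D,N\ge1$ for large $n$.

In (i) we have $\ln(30q)\sim\ln(1/\eta)$, $\ln l=o(\ln n)$ and $\ln N\sim\ln n$, so (14) gives the assertion. In (ii) the right side of (14), divided by $\ln n$, tends to

$$(1/\beta-2)(1-3\beta)-2\beta=1/\beta-5+4\beta.$$

In (iii) choose $q=\lfloor8/\eta\rfloor+1\le9/\eta$. Since $8/q<\eta$ and $l\to\infty$, inequality (14) holds for large $n$, and $\ln N\sim\ln n$. □

**Conclusion 5.1.** With many states, the single criterion $e_B$ is asymptotically as accurate in the worst case as any system of $n^{o(\ln n)}$ criteria. For a relative gain $\eta$ in the range of Theorem 5.2(i), the moment systems $\mathbf M_D$ have the least possible size up to a factor $1+o(1)$ in the exponent.

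## 6. INACCURACIES OF ARBITRARY LEVEL

For small $\varepsilon$ the bounds obtained so far differ by a factor of order $\varepsilon^{-2}$ in the exponent. We close this gap with the following objects.

A *scheme* of length $k$, secrecy $d\ge1$ and width $w$ over a finite alphabet $A$ consists of

- two random words $Z^0,Z^1\in A^k$ which have the same law on every set of at most $d$ positions, and
- a nonempty family $\mathcal T$ of *patterns*, each a set of $w$ pairs $(j,a)\in[k]\times A$ with distinct positions $j$.

The *score* of a word and the *gap* of the scheme are

$$V(z)=\max_{T\in\mathcal T}\frac{|\{(j,a)\in T:z_j=a\}|}w,\qquad g=\mathsf EV(Z^1)-\mathsf EV(Z^0).$$

The first lemma is a form of secret sharing by translates of a code.

**Lemma 6.1.** Let a scheme with parameters $k,d,w,g$ and an integer $q\ge32$ be given. For every sufficiently large integer $r$ and $l=q^2r$, there is a *coded scheme* over $\mathbb Z_q$ with positions $[k]\times[l]$, secrecy $dr$, width $wl$ and gap at least $g-3/q$. It has at most $|\mathcal T|q^{wl}$ patterns, and each of them occupies $w$ whole blocks $\{j\}\times[l]$.

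*Proof.* By the Carathéodory theorem, there is a random word $W\in\mathbb Z_q^l$ which is uniform on every $r$ positions and whose support $C$ has at most $\binom lrq^r\le(eq^3)^r$ elements.

Choose independent uniform shifts $y_a\in\mathbb Z_q^l$ for $a\in A$. For $a\ne a'$ and $c,c'\in C$, the number of agreements of $c+y_a$ and $c'+y_{a'}$ is binomial with parameters $l$ and $1/q$. It exceeds $3l/q$ with probability at most $e^{(e-1)l/q-3l/q}\le e^{-qr}$. Since $2+6\ln q<q$, we have $|A|^2(eq^3)^{2r}e^{-qr}<1$ for large $r$. We can thus fix the shifts so that words from different sets $C_a=C+y_a$ agree in at most $3l/q$ positions.

Replace each letter $Z^b_j$ by the block $W_j+y_{Z^b_j}$, where the $W_j$ are independent copies of $W$, independent of $Z^b$. A set of at most $dr$ positions meets at most $d$ blocks in more than $r$ positions. Given $Z^b$, its letters in the other blocks are independent and uniform. Hence the secrecy is $dr$.

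Replace each pair $(j,a)$ of a pattern by an arbitrary word of $C_a$ placed in block $j$, in all possible ways. The new score then always lies between $V(Z^b)$ and $V(Z^b)+3/q$. □

**Lemma 6.2.** There is an absolute integer constant $q_0\ge48$ with the following property. For every scheme with parameters $k,d,w,g$ and every integer $q\ge q_0$, there is a scheme with

$$\frac{k'}{w'}=q^6\,\frac kw,\qquad\frac{d'}{k'}\ge q^{-10}\sqrt{\frac dk},\qquad g'\ge g-\frac6q.\tag{15}$$

The proof is given in Appendix A.

**Lemma 6.3.** There are absolute constants $c_1,t_0>0$ such that for every $t\ge t_0$ there is a scheme with

$$t/2\le k/w\le t,\qquad d\ge c_1k,\qquad g\ge3/8.$$

*Proof.* Put $h=\lceil\log_2\ln t\rceil$, $q_i=2^iq_0$ and $\Pi=\prod_{i=1}^hq_i^6$. Since $\ln\Pi=O(h^2)$, for large $t$ the number $k_0=\lfloor2t/\Pi\rfloor$ satisfies $2\le k_0\le t$.

Start with the binary words $Z^b=(X,X+b,0,\dots,0)$ of length $k_0$, where $X$ is a uniform bit and addition is modulo 2. Use the two patterns which prescribe different bits in the first two positions. This scheme has secrecy 1, width 2 and gap $1/2$.

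Apply Lemma 6.2 with $q_h,q_{h-1},\dots,q_1$, in this order. The final scheme has $k/w=k_0\Pi/2\in[t/2,t]$ and gap at least $1/2-6/q_0\ge3/8$. Moreover,

$$\frac dk\ge k_0^{-2^{-h}}\prod_{i=1}^hq_i^{-10\cdot2^{1-i}}\ge e^{-1}\prod_{i=1}^\infty(2^iq_0)^{-10\cdot2^{1-i}}=c_1>0.\qquad\square$$

**Theorem 6.1.** There is an absolute constant $c>0$ such that for every fixed $0<\varepsilon\le1/2$

$$\frac c{\varepsilon^2}\le\liminf_{n\to\infty}\frac{\ln M_n(\varepsilon)}{\ln^2n}\le\limsup_{n\to\infty}\frac{\ln M_n(\varepsilon)}{\ln^2n}\le\frac1{2\varepsilon^2}.\tag{16}$$

*Proof.* The upper bound follows from Theorem 3.1(i). For the lower bound put $t=(15\varepsilon)^{-2}$. If $t<t_0$, then $\varepsilon^{-2}$ is bounded by an absolute constant, and it suffices that Theorem 5.2(iii) gives a lower limit of at least $1/\ln540$. So let $t\ge t_0$ and fix a scheme from Lemma 6.3. It does not depend on $n$.

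(I) Apply Lemma 6.1 with

$$q=32,\qquad r=\left\lfloor\frac{\ln n}{2048\,w\ln32}\right\rfloor,\qquad l=1024\,r.$$

For large $n$, the coded scheme has gap greater than $1/4$ and $K\le|\mathcal T|\sqrt n$ patterns.

Let $S$ consist of the pairs $(i,s)$ with $i\in[l]$ and $s:[k]\times\mathbb Z_{32}\to\{-1,1\}$. Thus $|S|=O(\ln n)$. To a coded word $z=(z_{j,i})$ assign

$$p_z(i,s)=\frac1{2|S|}\left(1+\frac1{\sqrt k}\sum_{j=1}^ks(j,z_{j,i})\right)^2.\tag{17}$$

This is a probability distribution on $S$, because the square has mean 2 for uniform $s$. Each of its entries is a sum of functions of at most two letters of $z$. Therefore the distributions $p^0,p^1$ assigned to the two random coded words agree to order $D=\lfloor dr/2\rfloor$. Since $d/w\ge c_1t/2$, for large $n$ we have

$$D\ge c_2\,\varepsilon^{-2}\ln n\tag{18}$$

with an absolute constant $c_2>0$.

(II) Let a coded pattern prescribe letters $c_{j,i}$ in the blocks $j\in I$, where $|I|=w$. Assign to it the function

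$$u(i,s)=\frac12+\frac12\operatorname{sign}\sum_{j\in I}s(j,c_{j,i}),\qquad\operatorname{sign}0=0.$$

Let $b_w$ be the mean absolute value of a sum of $w$ independent uniform signs. This sum has second moment $w$ and fourth moment at most $3w^2$, so the Hölder inequality gives $b_w\ge\sqrt{w/3}$.

The function $u-1/2$ is odd in $s$, so only the cross term of (17) contributes to $\langle u-1/2,p_z\rangle$. For uniform $s$, the product of $s(j,z_{j,i})$ with the sign above has mean $b_w/w$ if $j\in I$ and $z_{j,i}=c_{j,i}$, and mean 0 otherwise. Averaging over $i$ and maximizing over the patterns, we obtain

$$U(p_z)=\frac12+\frac{b_w}{2\sqrt k}\,V(z),$$

where $V$ is the score of the coded scheme. Hence

$$\mathsf EU(p^1)-\mathsf EU(p^0)\ge\frac1{8\sqrt{3t}}\ge\frac{15}{14}\,\varepsilon.$$

(III) Apply Theorem 4.1 with $J=\lceil\ln^2n\rceil$ and $N=\lfloor\sqrt n\rfloor$. The condition $K+JN|S|\le n$ holds for large $n$. By the convexity of $U$ and (6), replacing $p^b$ by $\hat p^{\,b}$ changes $\mathsf EU$ by $o(1)$. For $m+1\le N^D$, inequality (9) therefore gives

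$$MI_n(m)\ge\tfrac{15}{14}\varepsilon\Delta-o(1)>\varepsilon\Delta.$$

Thus $M_n(\varepsilon)\ge N^D$ for large $n$, and (18) completes the proof. □

**Corollary 6.1.** There are an absolute constant $c>0$ and a constant $C$ depending only on $\rho$ such that for every fixed $0<\varepsilon<1$

$$\frac c{-\ln(1-\varepsilon^2)}\le\liminf_{n\to\infty}\frac{\ln M_n(\varepsilon)}{\ln^2n}\le\limsup_{n\to\infty}\frac{\ln M_n(\varepsilon)}{\ln^2n}\le\frac C{-\ln(1-\varepsilon^2)}.\tag{19}$$

Consequently, for every sequence of positive integers $m_n$,

$$MI_n(m_n)\to\Delta\iff\frac{\ln m_n}{\ln^2n}\to0,\qquad\quad MI_n(m_n)\to0\iff\frac{\ln m_n}{\ln^2n}\to\infty.$$

*Proof.* Write $\eta=1-\varepsilon$ and $\ell=-\ln(1-\varepsilon^2)$. For $\varepsilon\le1/2$ the lower bound follows from (16) and $\ell\ge\varepsilon^2$. For $\varepsilon>1/2$ it follows from Theorem 5.2(iii) and $\ell\ge\max\{\ln\frac43,\ln\frac1{2\eta}\}$.

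For $\eta\le(35\rho)^{-2}$, Theorem 5.2(iii) bounds the upper limit by $2/\ln(1/\eta)\le2/\ell$. For larger $\eta$, Theorem 3.1(i) bounds it by $1/(2\varepsilon^2)$, and $\ell/\varepsilon^2$ is bounded in terms of $\rho$. This proves (19).

We have $MI_n(m)\ge\varepsilon\Delta$ for $m<M_n(\varepsilon)$ and $MI_n(m)\le\varepsilon\Delta$ for $m\ge M_n(\varepsilon)$. Both bounds in (19) are positive and finite, which gives the implications from right to left. They tend to 0 as $\varepsilon\to1$ and to infinity as $\varepsilon\to0$. Applied along subsequences, this gives the converse implications. □

**Conclusion 6.1.** The worst-case inaccuracy caused by the loss dispersion falls from $\Delta$ to 0 on the scale $m=n^{\tau\ln n}$, $0<\tau<\infty$. For large fixed $\tau$ and $n\to\infty$, its least possible value is of the order $\Delta/\sqrt\tau$, and this order is attained by concave criteria.

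**Remark 6.1.** The lower bound in (16) is proved for fixed $\varepsilon$, and the proof needs $n$ very large in terms of $\varepsilon$. The best constant in (16) is not determined here.

## APPENDIX A.

This appendix contains the proof of Lemma 6.2. Fix the scheme and $q\ge q_0$, where $q_0$ is large enough for the absolute requirements below, and put $\omega=q^{-3}$. We start from the coded scheme of Lemma 6.1 and let $r$, and with it $l=q^2r$, tend to infinity.

**(i) Two noisy bits.** Fix a real even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(x)e^{\mathrm itx}\mathrm dx$ equals 1 for $|t|\le1$. Put

$$\kappa(x)=\omega\varphi(\omega x)-\omega\varphi(\omega(x-1)).$$

Then $\int\kappa=0$, and $\hat\kappa(t)=1-e^{\mathrm it}$ for $|t|\le\omega$. By the mean value theorem, $|\kappa(x)|\le C\omega^2(1+|\omega x|)^{-4}$. Here and below $C$ denotes absolute constants. Therefore

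$$\gamma=\int\kappa^+=\int\kappa^-\le C\omega,\qquad\int x^2|\kappa(x)|\,\mathrm dx\le C/\omega.$$

The probability measures

$$\nu_0=\frac{\delta_0+\kappa^-\mathrm dx}{1+\gamma},\qquad\nu_1=\frac{\delta_1+\kappa^+\mathrm dx}{1+\gamma}$$

have equal characteristic functions on $[-\omega,\omega]$. Their second moments are finite, and so they have a common value $\sigma^2$. For large $q_0$,

$$\frac12\le\sigma^2\le q^4,\qquad(\gamma+e^{-q/2})\,q\le\frac1{2q}.\tag{20}$$

**(ii) A random vector.** Call the $B=klq$ triples $\alpha=(j,i,c)\in[k]\times[l]\times\mathbb Z_q$ *items*. Given a coded word $z$, put $\zeta_\alpha=1$ if $z_{j,i}=c$ and $\zeta_\alpha=0$ otherwise, and draw $\xi_\alpha\sim\nu_{\zeta_\alpha}$ independently. The two random coded words produce two random vectors $\xi^0,\xi^1\in\mathbb R^B$.

Their characteristic functions have the form $\mathsf E\prod_\alpha\hat\nu_{\zeta_\alpha}(t_\alpha)$. They coincide on the Euclidean ball

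$$|t|\le\omega\sqrt{dr}.\tag{21}$$

Indeed, in this ball at most $dr$ coordinates satisfy $|t_\alpha|>\omega$. The product therefore depends on at most $dr$ letters of the coded word.

**(iii) The new scheme.** Put $R=\sigma\sqrt B$ and add one symbol $*$ to the items. The formulas

$$P_\alpha(\xi)=\xi_\alpha^2\,\frac{\sin^2(|\xi|/R)}{|\xi|^2},\qquad P_*(\xi)=\cos^2(|\xi|/R),\tag{22}$$

extended to $\xi=0$ by continuity, define a probability distribution on this alphabet. The new random words consist of $k'=q^5B=q^6kl$ conditionally independent draws from $P(\xi^0)$ and from $P(\xi^1)$, respectively.

A coded pattern $T$ is a set of $w'=wl$ items. The new patterns are all sets $\{(\iota(\alpha),\alpha):\alpha\in T\}$, where $T$ is a coded pattern and $\iota:T\to[k']$ is injective. The first relation in (15) holds. If $O$ is the set of items occurring in a new word, then its score is

$$\max_T|T\cap O|/(wl).\tag{23}$$

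**(iv) Secrecy.** We use the Paley–Wiener–Schwartz theorem ([10], Theorem 7.3.1). It states that if an entire function on $\mathbb C^B$ is bounded by a polynomial in $|\xi|$ times $e^{a|\operatorname{Im}\xi|}$, then its restriction to $\mathbb R^B$ has Fourier transform supported in the closed ball of radius $a$.

The functions (22) are entire, because $\sin^2(v/R)/v^2$ and $\cos^2(v/R)$ are entire functions of $v^2=\sum\xi_\alpha^2$. For complex $\xi$,

$$2(\operatorname{Im}v)^2=|v^2|-\operatorname{Re}v^2\le2|\operatorname{Im}\xi|^2.$$

Hence they satisfy the growth condition with $a=2/R$.

Put $d'=\lfloor\omega R\sqrt{dr}/3\rfloor$, and let $F$ be a product of at most $d'$ functions (22). It is bounded on $\mathbb R^B$, and its Fourier transform is supported in the ball of radius $\frac23\omega\sqrt{dr}$. Choose an even Schwartz function $\psi$ whose transform equals 1 near this ball and vanishes outside the ball (21).

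Let $\mu$ be the difference of the laws of $\xi^1$ and $\xi^0$. Then $F=F*\psi$ and $\psi*\mu=0$, so the Fubini theorem gives $\int F\,\mathrm d\mu=0$. The joint probabilities of at most $d'$ new letters are expectations of such products. Thus the new scheme has secrecy $d'$.

Finally, $R^2\ge klq/2$ and $r=l/q^2$ give

$$\omega R\sqrt{dr}/3\ge\sqrt{q/18}\;q^{-4}\,l\sqrt{kd}.$$

So $d'\ge q^{-4}l\sqrt{kd}$ for large $r$, which is the second relation in (15).

**(v) Gap.** The following argument applies to each of the two random words. Call an item *wrong* if $\zeta_\alpha$ differs from the indicator of $\alpha\in O$. An item with $\xi_\alpha=0$ is never drawn. So a wrong item either has $\xi_\alpha\ne\zeta_\alpha$, or has $\xi_\alpha=1$ and is not drawn.

Each block contains $lq$ items. Given the coded word, the number of items of the first kind in a block has mean at most $\gamma lq$ and variance at most $lq$.

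Exactly $kl$ of the $\zeta_\alpha$ equal 1, and $\nu_0,\nu_1$ have the same second moment. The law of large numbers therefore gives $|\xi|/R\to1$ in probability. Since $\sin^21>1/2$, with probability tending to 1 every item with $\xi_\alpha=1$ has $P_\alpha\ge1/(2R^2)$. Given such a vector $\xi$, each of these items is missed with probability at most

$$\exp\{-k'/(2R^2)\}\le e^{-q/2}.$$

The events of missing two different items have nonpositive covariance, because $1-a-b\le(1-a)(1-b)$. Thus the number of items of the second kind in a block has conditional mean at most $e^{-q/2}lq$ and conditional variance at most $lq$.

The numbers $k$ and $q$ are fixed while $l\to\infty$. By (20) and the Chebyshev inequality, with probability tending to 1 each of the $k$ blocks contains at most $l/q$ wrong items. A coded pattern occupies $w$ blocks, so on this event (23) differs from the coded score by at most $1/q$. All scores lie in $[0,1]$, and hence for large $r$

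$$g'\ge g-\frac3q-\frac2q-o(1)\ge g-\frac6q.$$

This is the last relation in (15). □
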